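\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rd}{{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp condition for inadmissibility of Moran's test among single-split tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1$ and $X_2$ be independent estimates of $\theta\in\R^d$ whose errors have spherically symmetric densities $f_1$ and $f_2$. Moran's test of $\theta=0$ at level $\alpha<1/2$ rejects when $X_1\cdot X_2/\|X_1\|>D$. Its inadmissibility was studied by Jacobovic (2022). This work asks whether a better test based on $(X_1,X_2)$ can itself be a single-split test, that is, keep its level conditionally on $X_1$. For $d\geq2$ and positive log-concave densities which satisfy mild smoothness and tail assumptions, such a test is constructed whenever
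\[
2\lambda D<d-1\,,
\]
where $\lambda$ is the radial slope of $-\log f_1$ at the origin. This bound cannot be improved. For every $d\geq2$, every $\alpha<1/2$ and every value $2\lambda D\geq d-1$, there are log-concave densities of Laplace type for which Moran's test is the unique locally best single-split test. In these models it becomes admissible among all tests based on $(X_1,X_2)$ once the scale of $X_1$ is known only up to an open interval, however short. For $d=1$, a necessary and sufficient condition is obtained under an additional convexity assumption.
\end{abstract}

\section{Introduction}
Let $X_1$ and $X_2$ be estimates of $\theta\in\R^d$ which are computed from two disjoint parts of a sample. Assume that $X_i=\theta+U_i$, where $U_1$ and $U_2$ are independent and have known, positive, spherically symmetric densities
\[
f_i(x)=e^{-V_i(\|x\|)}\ \ ,\ \ i=1,2\,.
\]
The problem is to test
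\[
H:\theta=0\ \ \text{vs.}\ \ K:\theta\neq0
\]
at level $\alpha\in(0,1/2)$. Moran \cite{Moran} proposed to let $X_1$ choose a direction and to run a one-sided test on $X_2$ along it. With $\hat x\equiv x/\|x\|$, his test is
\begin{equation}\label{eq:moran}
\phi(x,y)\equiv\one_{\{\hat x\cdot y>D\}}\,,
\end{equation}
where $D>0$ is the upper $\alpha$-quantile of a coordinate of $U_2$.

Jacobovic \cite{J} studied the inadmissibility of this test, for $d=1$ under a tail condition on $f_2$ and for general $d$ with Gaussian errors. In the Gaussian case the obvious competitor is the chi-square test. However, that test gives up the property for which the data were split. Moran's test has level $\alpha$ conditionally on $X_1$, so it stays valid if $f_1$ is wrong or if the first sub-sample has been explored and edited at will.

Call a test with this conditional property a \textit{split test}. The question of this work is how far the inadmissibility results can be strengthened: is Moran's test beaten by another split test? The class of split tests is also one way to formalize the statistician of \cite[Section 7]{J}, who accepts a loss of power in order to let the data select what is tested. Whether Moran's test is admissible for such a statistician is left open there.

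The question is studied mainly in the following class of models.

\begin{condition}\label{cond}\leavevmode
\begin{description}
\item[(a)] $V_1$ and $V_2$ are nondecreasing, convex and twice continuously differentiable on $(0,\infty)$.
\item[(b)] $V_1'(2r)=O(V_2(r))$ as $r\to\infty$.
\end{description}
\end{condition}

Part \textbf{(a)} says that the densities are log-concave and smooth, except for a possible cusp at the origin. Given \textbf{(a)}, part \textbf{(b)} holds for every $f_2$ if $V_1(r)=O(r^2)$, that is, if $f_1$ has Gaussian or heavier tails. The size of the cusp of $f_1$ is
\[
\lambda\equiv V_1'(0+)\,.
\]
The main result (Corollary \ref{cor:sharp}) is a sharp threshold for every $d\geq2$ and $\alpha\in(0,1/2)$.
\begin{enumerate}
\item If Condition \ref{cond} holds and $2\lambda D<d-1$, then a non-randomized split test is strictly more powerful than Moran's test at every $\theta\neq0$. In particular, this is so whenever Condition \ref{cond} holds and $f_1$ has no cusp.
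\item For every value $2\lambda D\geq d-1$, there is a model which satisfies Condition \ref{cond} and in which no split test improves on Moran's test.
\end{enumerate}
The models in the second statement are classical. The density $f_1$ is proportional to $e^{-\lambda\|x\|}$, and $f_2$ is a generalized Laplace density. For particular dimensions, sub-sample sizes and levels, they arise in Moran's original setting, with $X_1$ and $X_2$ the sub-sample means of iid multivariate Laplace observations. In these models, an arbitrarily small uncertainty about $\lambda$ makes Moran's test admissible among all tests based on $(X_1,X_2)$ (Corollary \ref{cor:scale}).

Two further results complete the picture. For $d=1$, Theorem \ref{thm:one} gives a necessary and sufficient condition under Condition \ref{cond} and a convexity assumption on $f_2$. For $d\geq2$, Theorem \ref{thm:all} shows that Condition \ref{cond} alone implies inadmissibility in the ordinary sense when both densities are known. This supplies, for the present class of densities, the non-Gaussian multi-dimensional theorem which is sought in \cite[Remark 10]{J}.

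Section \ref{sec:prelim} fixes notation. Section \ref{sec:local} gives a criterion for admissibility among split tests, and Section \ref{sec:inad} constructs the better split test. These two tools are applied to $d=1$ in Section \ref{sec:one} and to general $d$ in Section \ref{sec:multi}. Section \ref{sec:disc} discusses what remains open.

\subsection{Related literature}
Tests based on a single split go back to Moran \cite{Moran} and Cox \cite{Cox}. Their loss of power in high dimensions was quantified by DiCiccio \cite{DiCiccio} and by Kim and Ramdas \cite{KR}. The closest work is \cite{J}, whose first arXiv version is the one cited here by section and remark number. None of its theorems is used below (see Remark \ref{rem:tail}).

Fithian, Sun and Taylor \cite{FST} showed that data splitting is typically inadmissible for selective inference in exponential families. Their better tests condition on the selection event and not on the whole first sub-sample, so they need not be split tests.

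The idea of maximizing an average power subject to a level which holds conditionally on independent data underlies the `frequentist and Bayesian' tests of Hoff \cite{Hoff} and McCormack and Hoff \cite{MH}, which build on Pratt \cite{Pratt}. Theorem \ref{thm:local} applies this idea to the local mean power criterion of SenGupta and Vermeire \cite{SV}. The role of local alternatives in admissibility was analysed in general by Brown and Marden \cite{BM1,BM2}. For generalized Laplace laws, see \cite{KKP}.

\section{Preliminaries}\label{sec:prelim}
A test is a Borel function $\phi':\R^d\times\R^d\to[0,1]$. Its power $\beta_{\phi'}(\theta)\equiv E_\theta\phi'(X_1,X_2)$ is continuous, because translation is continuous in $L^1$. The symbol $\phi$ is reserved for \eqref{eq:moran}.

Throughout, $t\equiv\|\theta\|$, $\mathbf e$ is a fixed unit vector, and $\sigma$ is the uniform distribution on the unit sphere, which is $\{-1,1\}$ when $d=1$. Thus $\int(\omega\cdot\theta)^2\rd\sigma(\omega)=t^2/d$. As usual, $W^{j,1}$ is the space of functions whose weak derivatives up to order $j$ are integrable. Under Condition \ref{cond}, integration by parts in the radius shows that $f_1,f_2\in W^{1,1}$.

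Under Condition \ref{cond}, define also
\[
s\equiv V_2'(D)\ \ ,\ \ \mu\equiv\lim_{r\to\infty}V_2'(r)\in(0,\infty]
\]
and
\[
B(r)\equiv V_2'(r)^2-V_2''(r)-\frac{d-1}{r}V_2'(r)\,,
\]
so that $\Delta f_2(y)=B(\|y\|)f_2(y)$ for $y\neq0$. Two spherical averages will be needed:
\[
\ell(r,t)\equiv\int\frac{f_2(r\omega-t\mathbf e)}{f_2(r\omega)}\rd\sigma(\omega)\ \ ,\ \ M(t)\equiv\int e^{t\omega\cdot\mathbf e}\rd\sigma(\omega)\,.
\]
The function $M$ is strictly increasing on $[0,\infty)$. Taylor's formula gives, as $t\to0$ and locally uniformly in $r>0$,
\begin{equation}\label{eq:taylor}
\ell(r,t)=1+\frac{B(r)}{2d}t^2+o(t^2)\ \ ,\ \ M(t)=1+\frac{t^2}{2d}+O(t^4)\,.
\end{equation}

For $p>0$, the generalized Laplace density on $\R^d$ is
\begin{equation}\label{eq:gp}
g_p(y)\equiv\int_0^\infty(4\pi w)^{-d/2}e^{-\|y\|^2/(4w)}\,\frac{w^{p-1}e^{-w}}{\Gamma(p)}\,\rd w\,.
\end{equation}
It is smooth away from the origin and has characteristic function $(1+\|\xi\|^2)^{-p}$. In particular, $g_1$ is the multivariate Laplace density and $g_k$ is its $k$-fold convolution.

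\begin{lemma}\label{lem:laplace}\leavevmode
\begin{enumerate}
\item If $p>1$, then $g_p\in W^{2,1}$ and
\[
\nabla g_p(y)=-\frac{y}{2(p-1)}\,g_{p-1}(y)\ \ ,\ \ \Delta g_p=g_p-g_{p-1}\,.
\]
\item If $p\geq(d+1)/2$, then $g_p$ is log-concave. Also, $g_{(d+1)/2}(y)\propto e^{-\|y\|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first and second derivatives of the Gaussian kernel in \eqref{eq:gp} have $L^1$ norms proportional to $w^{-1/2}$ and $w^{-1}$. Both are integrable against the gamma density when $p>1$, so $g_p\in W^{2,1}$. The first identity follows by differentiating \eqref{eq:gp}, and the second by comparing Fourier transforms.

By \eqref{eq:gp}, the radial profile of $g_p$ is proportional to the one-dimensional generalized Laplace density with index $p'=p-(d-1)/2$. The latter is the density of the difference of two independent gamma variables with shape $p'$. It is even, it is log-concave when $p'\geq1$, and it equals $e^{-|y|}/2$ when $p'=1$.
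\end{proof}

\section{Split admissibility and locally best tests}\label{sec:local}

\begin{definition}
A test $\phi'$ is a split test (of level $\alpha$) if
\[
\int\phi'(x,y)f_2(y)\rd y\leq\alpha\ \ \text{for almost every } x\,.
\]
\end{definition}

\begin{definition}
Moran's test is split admissible if every split test $\phi'$ with $\beta_{\phi'}\geq\beta_\phi$ on $\R^d\setminus\{0\}$ satisfies $\beta_{\phi'}=\beta_\phi$.
\end{definition}

\begin{definition}
Moran's test is the unique locally best split test if, for every split test $\phi'$ which is not almost everywhere equal to $\phi$,
\begin{equation}\label{eq:lb}
\int\left[\beta_{\phi'}(t\omega)-\beta_\phi(t\omega)\right]\rd\sigma(\omega)<0\ \ \text{for all small }t>0\,.
\end{equation}
\end{definition}

The last property implies split admissibility. It can be checked through the statistic
\[
T(x,y)\equiv\frac{\Delta f_2(y)}{f_2(y)}+2\,\frac{\nabla f_1(x)}{f_1(x)}\cdot\frac{\nabla f_2(y)}{f_2(y)}\ \ ,\ \ x,y\neq0\,.
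\]

\begin{theorem}\label{thm:local}
Let $f_1,f_2\in W^{1,1}$. Assume that either $f_2\in W^{2,1}$, or $d=1$ and the distributional second derivative of $f_2$ is an integrable function minus a nonnegative point mass at zero. Suppose that for almost every $x$ there is a number $c(x)$ such that
\begin{equation}\label{eq:sign}
\operatorname{sgn}\left[T(x,y)-c(x)\right]=\operatorname{sgn}\left(\hat x\cdot y-D\right)\ \ \text{for almost every }y\,.
\end{equation}
Then Moran's test is the unique locally best split test.
\end{theorem}

\begin{proof}
Let $\phi'$ be a split test such that $\psi\equiv\phi'-\phi$ is not almost everywhere zero. If $\beta_{\phi'}(0)<\alpha$, then \eqref{eq:lb} follows by continuity. Otherwise $\int\psi(x,y)f_2(y)\rd y=0$ for almost every $x$, and hence
\begin{equation}\label{eq:diff}
\beta_{\phi'}(\theta)-\beta_\phi(\theta)=\iint\psi(x,y)f_1(x-\theta)\left[f_2(y-\theta)-f_2(y)\right]\rd x\,\rd y\,.
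\end{equation}
Taylor's formula with integral remainder gives, in $L^1$ and uniformly in the direction of $\theta$,
\begin{align*}
f_1(\cdot-\theta)&=f_1-\theta\cdot\nabla f_1+o(t)\,,\\
f_2(\cdot-\theta)-f_2&=-\theta\cdot\nabla f_2+\tfrac12\theta^\top(\nabla^2f_2)\theta-n_\theta+o(t^2)\,.
\end{align*}
Here $\nabla^2f_2$ is the integrable part of the second derivative, and $n_\theta$ is the contribution of the point mass, if there is one. The function $n_\theta$ is nonnegative and vanishes for $\|y\|>t$. Since $\psi\geq0$ when $\|y\|<D$, omitting $n_\theta$ can only increase \eqref{eq:diff} when $t<D$.

Now multiply the two expansions and average over the direction of $\theta$. The linear term cancels, so the left side of \eqref{eq:lb} is at most
\[
\frac{t^2}{2d}\iint\psi(x,y)T(x,y)f_1(x)f_2(y)\rd x\,\rd y+o(t^2)\,.
\]
Note that $\psi\leq0$ where $\hat x\cdot y>D$ and $\psi\geq0$ elsewhere. By \eqref{eq:sign}, for almost every $x$,
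\[
\int\psi Tf_2\,\rd y=\int\psi\,[T-c(x)]f_2\,\rd y=-\int|\psi|\,|T-c(x)|f_2\,\rd y\,.
\]
Thus the coefficient of $t^2$ is strictly negative.
\end{proof}

\section{Inadmissibility among split tests}\label{sec:inad}
Condition \ref{cond} is in force in this section. The relevant hypothesis is
\begin{equation}\label{eq:main}
\mu=\infty\ \ \ \text{or}\ \ \ B(D)+2\lambda s<\begin{cases}\mu^2-2\lambda\mu&d=1\\ \mu^2&d\geq2\,.\end{cases}
\end{equation}

When $X_1$ is close to the origin, its direction is unreliable. The better test reacts to this by exchanging a small cap of Moran's half-space for a distant part of its complement. For a unit vector $u$, let
\begin{align*}
A_u&\equiv\{y\ ;\ \|y\|>R\ ,\ -\eta\leq u\cdot\hat y<0\}\,,\\
C_u&\equiv\{y\ ;\ u\cdot y>D\ ,\ \|y\|<D+\delta\}\,.
\end{align*}
Here $R$ is so large that $P(\|U_2\|>R)<\alpha$, and $\eta\in(0,1]$, with $\eta=1$ if $d=1$. The number $\delta>0$ is determined by
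\[
P(U_2\in C_u)=P(U_2\in A_u)\equiv q\,.
\]
It tends to zero as $R\to\infty$, uniformly in $\eta$. For $\epsilon>0$, the function
\begin{equation}\label{eq:better}
\phi^*(x,y)\equiv\phi(x,y)+\one_{\{\|x\|<\epsilon\}}\left[\one_{A_{\hat x}}(y)-\one_{C_{\hat x}}(y)\right]
\end{equation}
is a non-randomized split test. The effect of the exchange is measured by
\[
G(u,\theta)\equiv\frac{P(U_2+\theta\in A_u)-P(U_2+\theta\in C_u)}{q}\ \ ,\ \ \bar G(t)\equiv\int G(u,\theta)\rd\sigma(u)\,.
\]

\begin{lemma}\label{lem:gain}
Under Condition \ref{cond} and \eqref{eq:main}, $R$ and $\eta$ can be chosen so that $\delta<1$ and the following hold, with remainders which are uniform in $u$ as $t\to0$.
\begin{description}
\item[(i)] $\bar G(t)>0$ for every $t>0$.
\item[(ii)] $\bar G(t)=at^2/(2d)+o(t^2)$ and $G(u,\theta)=-b\,u\cdot\theta+o(t)$, where $b\geq0$ and $a>2\lambda b$.
\item[(iii)] $G(u,\theta)+G(-u,\theta)=O(t^2)$.
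\end{description}
\end{lemma}

\begin{proof}
Let $F(t)\equiv P(\|U_2+\theta\|>R)$. The average of $\one_{A_u}(y)$ over $u$ is a multiple of $\one_{\{\|y\|>R\}}$. The average of $\one_{C_u}(y)$ is a function of $\|y\|$ which vanishes outside $(D,D+\delta)$. Hence
\begin{equation}\label{eq:Gbar}
\bar G(t)=\frac{F(t)}{F(0)}-\int\ell(r,t)\rd\rho(r)
\end{equation}
for a probability measure $\rho$ on $(D,D+\delta)$.

Since $f_2$ is radially nonincreasing, $F(t)\geq F(0)$. Fix $t_*$ such that $\ell(r,t)<1$ for $t\geq t_*$ and $r\in[D,D+1]$. Then $\bar G>0$ on $[t_*,\infty)$ whenever $\delta<1$. Steps 1 and 2 show that $\bar G>0$ on $(0,t_*]$ as well, for all large $R$ and all $\eta$.

\medskip\noindent\textit{Step 1: There are $\nu\in(0,\mu)$ and $\delta_0>0$ such that $\ell(r,t)<M(\nu t)$ for $r\in[D,D+\delta_0]$ and $t\in(0,t_*]$.}

By convexity and monotonicity of $V_2$,
\begin{equation}\label{eq:tangent}
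V_2(\|r\omega-\theta\|)-V_2(r)\geq V_2'(r)\left(\|r\omega-\theta\|-r\right)\geq-V_2'(r)\,\omega\cdot\theta\,.
\end{equation}
Thus $\ell(r,t)\leq M(V_2'(r)t)$. If $s<\mu$, any $\nu\in(s,\mu)$ will do.

If $s=\mu$, then $V_2''(D)=0$, and \eqref{eq:main} forces $d\geq2$. At $r=D$, the last inequality in \eqref{eq:tangent} is then strict for almost every $\omega$, so $\ell(D,t)<M(\mu t)$ for $t>0$. By \eqref{eq:taylor}, the function
\[
(r,\nu,t)\mapsto t^{-2}\left[M(\nu t)-\ell(r,t)\right]
\]
extends continuously to $t=0$. Its value at $(D,\mu,0)$ is $(d-1)\mu/(2dD)>0$. It is therefore positive on the compact set $\{D\}\times\{\mu\}\times[0,t_*]$, and hence on a neighbourhood of this set.

\medskip\noindent\textit{Step 2: For all large $R$, $F(t)\geq F(0)M(\nu t)$ on $[0,t_*]$.}

For a unit vector $\omega$ and $t\leq t_*$, let $g(r)\equiv f_2(r\omega-\theta)$. If $R$ is large, then for all $r\geq R$,
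\[
-\frac{g'(r)}{g(r)}\geq V_2'(R-t_*)\frac{R-t_*}{R+t_*}\geq\nu+\frac{d-1}{R}\,.
\]
This gives $-(r^{d-1}g)'\geq\nu r^{d-1}g$ on $[R,\infty)$, and hence
\begin{equation}\label{eq:flux}
-R^{d-1}g'(R)\geq\nu R^{d-1}g(R)\geq\nu^2\int_R^\infty r^{d-1}g(r)\rd r\,.
\end{equation}
Regard $F$ as a function of $\theta$. For $t<R$, the divergence theorem and one more differentiation give
\begin{equation}\label{eq:div}
\nabla F=\int_{\|y\|=R}\hat yf_2(y-\theta)\rd S\ \ ,\ \ \Delta F=-\int_{\|y\|=R}\hat y\cdot\nabla f_2(y-\theta)\rd S\,.
\end{equation}
Integrating \eqref{eq:flux} over $\omega$ therefore yields $\Delta F\geq\nu^2F$ for $t\leq t_*$. The function $M_\nu(t)\equiv M(\nu t)$ satisfies $\Delta M_\nu=\nu^2M_\nu$. Consequently,
\[
\left[t^{d-1}\left(F'M_\nu-FM_\nu'\right)\right]'=t^{d-1}M_\nu\left(\Delta F-\nu^2F\right)\geq0\,.
\]
The expression in square brackets vanishes at zero, so $F/M_\nu$ is nondecreasing on $[0,t_*]$. This proves \textbf{(i)}.

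\medskip\noindent\textit{Step 3: Proof of \textbf{(ii)}.}

Let $h$ be the hazard rate of $\|U_2\|$. By l'H\^opital's rule, $h(R)\to\mu$ as $R\to\infty$. By \eqref{eq:taylor}, \eqref{eq:Gbar} and \eqref{eq:div}, the first expansion holds with
\[
a=h(R)V_2'(R)-\int B\,\rd\rho\,.
\]
Recall that $f_2\in W^{1,1}$, and note that $A_u$ and $C_u$ are invariant under the orthogonal maps which fix $u$. Hence the second expansion holds with
\[
b=\frac1q\int\left[\one_{C_u}(y)-\one_{A_u}(y)\right](u\cdot\hat y)V_2'(\|y\|)f_2(y)\rd y\,.
\]
The definitions of the two sets give
\[
0\leq b\leq V_2'(D+\delta)+\eta\,E\left[V_2'(\|U_2\|)\ \big|\ \|U_2\|>R\right].
\]
If $d=1$, the last term equals $h(R)$. In this case
\[
\liminf_{R\to\infty}\,(a-2\lambda b)\geq\mu(\mu-2\lambda)-B(D)-2\lambda s\,.
\]
If $d\geq2$, choose $\eta=\eta(R)$ so that the last term is at most $1/R$. Then the lower limit is at least $\mu^2-B(D)-2\lambda s$. In each case the bound is infinite if $\mu=\infty$, and it is positive by \eqref{eq:main} otherwise. Fix $R$ so large that $\delta<\min\{1,\delta_0\}$, Step 2 applies and $a>2\lambda b$.

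\medskip\noindent\textit{Step 4: Proof of \textbf{(iii)}.}

Since $G(-u,\theta)=G(u,-\theta)$ and $G(u,0)=0$, it suffices to show that
\[
\int_Z\left[f_2(y-\theta)+f_2(y+\theta)-2f_2(y)\right]\rd y=O(t^2)
\]
for $Z=C_u$ and for $Z=A_u$. For $C_u$ this follows from the smoothness of $f_2$ away from the origin. For $A_u$, rewrite the integral as
\[
-\int\left[\one_{A_u}(y+\theta)-\one_{A_u}(y)\right]\left[f_2(y+\theta)-f_2(y)\right]\rd y\,.
\]
The first factor vanishes unless $y$ is within distance $t$ of the boundary of $A_u$. With $r=\|y\|$, the modulus of the second factor is at most $e^{-V_2(r-t)}-e^{-V_2(r+t)}$.

The shell $|r-R|\leq t$ therefore contributes $O(t^2)$, and this is all when $d=1$. When $d\geq2$ and $r>R+t$, the relevant part of the sphere of radius $r$ has area $O(tr^{d-2})$. Finally, for $t\leq1$, Fubini's theorem gives
\[
\int_{R+t}^\infty r^{d-2}\left[e^{-V_2(r-t)}-e^{-V_2(r+t)}\right]\rd r\leq2t\int_R^\infty(z+1)^{d-2}V_2'(z)e^{-V_2(z)}\rd z\,,
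\]
and the last integral is finite.
\end{proof}

\begin{theorem}\label{thm:inad}
Under Condition \ref{cond} and \eqref{eq:main}, there are $R$, $\eta$ and $\epsilon$ for which the split test \eqref{eq:better} satisfies $\beta_{\phi^*}(\theta)>\beta_\phi(\theta)$ for every $\theta\neq0$.
\end{theorem}

\begin{proof}
Take $R$ and $\eta$ from Lemma \ref{lem:gain}, and let $\langle\cdot\rangle$ denote the uniform average over the ball $\|x\|<\epsilon$. The difference $\beta_{\phi^*}(\theta)-\beta_\phi(\theta)$ is a positive multiple of
\[
J_\epsilon(\theta)\equiv\left\langle f_1(x-\theta)G(\hat x,\theta)\right\rangle.
\]

\noindent\textit{Alternatives near the null.} Define
\[
f^\pm\equiv\frac{f_1(x-\theta)\pm f_1(x+\theta)}{2}\ \ ,\ \ G^\pm\equiv\frac{G(\hat x,\theta)\pm G(-\hat x,\theta)}{2}\,.
\]
These are the even and odd parts in $x$, so $J_\epsilon=\langle f^+G^+\rangle+\langle f^-G^-\rangle$. As $(\epsilon,t)\to(0,0)$, $f^+\to f_1(0)$ uniformly on the ball. Thus \textbf{(iii)} gives
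\[
\langle f^+G^+\rangle=f_1(0)\left[\bar G(t)+o(t^2)\right].
\]
Next, observe that
\begin{equation}\label{eq:norms}
\|x+\theta\|-\|x-\theta\|=\frac{4\,x\cdot\theta}{\|x+\theta\|+\|x-\theta\|}\,.
\end{equation}
The denominator is at least $2\|x\|$, so the mean value theorem gives
\begin{equation}\label{eq:odd}
|f^-|\leq f_1(0)V_1'(\epsilon+t)\,|\hat x\cdot\theta|\,.
\end{equation}
Together with \textbf{(ii)}, these estimates yield
\[
J_\epsilon(\theta)\geq f_1(0)\,t^2\left[\frac{a-2\lambda b}{2d}-o(1)\right]\ \ \text{as}\ \ (\epsilon,t)\to(0,0)\,.
\]
Hence there is $t_0>0$ such that $J_\epsilon(\theta)>0$ whenever $\epsilon,t\in(0,t_0]$.

\medskip\noindent\textit{Distant alternatives.} Let $\epsilon\leq1$ and $t>D+1$, and let $v$ be the volume of a ball of radius $D+1$. The average of $P(U_2+\theta\in A_u)/q$ over $u$ is $F(t)/F(0)\geq1$, while $P(U_2+\theta\in C_u)\leq ve^{-V_2(t-D-1)}$. Therefore
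\[
e^{V_1(t+\epsilon)}J_\epsilon(\theta)\geq1-\frac vq\exp\left\{2\epsilon V_1'(t+1)-V_2(t-D-1)\right\}.
\]
By Condition \ref{cond}\textbf{(b)}, there is $L\geq1$ such that $V_1'(t+1)\leq LV_2(t-D-1)$ for all large $t$. Hence there is $t_1>t_0$ such that $J_\epsilon(\theta)>0$ whenever $t\geq t_1$ and $\epsilon\leq1/(4L)$.

\medskip\noindent\textit{The remaining alternatives.} Since $|G|\leq1/q$, the ratio $J_\epsilon(\theta)/f_1(\theta)$ converges to $\bar G(t)$ as $\epsilon\to0$, uniformly in $t\in[t_0,t_1]$. The limit is continuous, and it is positive by \textbf{(i)}. Thus every sufficiently small $\epsilon$ has the required property.
\end{proof}

\begin{remark}\label{rem:uniform}
In each of the three ranges, $f_1$ enters only through its radial monotonicity and an upper bound on $V_1'$. So a single test $\phi^*$ works for all first-stage densities $e^{-\tilde V_1(\|x\|)}$ with $0\leq\tilde V_1'\leq V_1'$. In the Gaussian case, it is enough to know a positive lower bound on the variance of $X_1$.
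\end{remark}

\begin{remark}\label{rem:tail}
For $d=1$, Condition \ref{cond}\textbf{(b)} cannot simply be dropped. Up to additive constants, take $V_2(r)=\exp(r^3)$ and $V_1(r)=\exp((r-D)_+^3)$, and use distant alternatives as in Stein \cite{Stein}. As $\theta\to\infty$, the type II error of $\phi$ is $O(\exp\{-e^{(\theta-D)^3}\})$. Consider a test which is below one on a non-null subset of $(0,\infty)\times(D,\infty)$. Its type II error is eventually at least $c\exp\{-2e^{(\theta-D-\gamma)^3}\}$ for some $c,\gamma>0$, which is of larger order. The other quadrant is symmetric. A level-$\alpha$ test which is at least as powerful as $\phi$ must therefore equal $\phi$ almost everywhere. These densities satisfy the condition of \cite[Theorem 3]{J}, so that statement needs some restriction on the tails as well.
\end{remark}

\section{One-dimensional case}\label{sec:one}
For $d=1$, a convexity assumption makes \eqref{eq:main} necessary as well as sufficient.

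\begin{theorem}\label{thm:one}
Let $d=1$ and assume Condition \ref{cond}. Suppose that $V_2''>0$ and that $B(r)=\Lambda(V_2'(r))$ for a convex nondecreasing function $\Lambda$ on $[0,\mu)$. Then Moran's test is split admissible if and only if
\begin{equation}\label{eq:one}
\mu<\infty\ \ \text{and}\ \ \mu^2-B(D)\leq2\lambda(\mu+s)\,.
\end{equation}
In that case it is the unique locally best split test.
\end{theorem}

\begin{proof}
If \eqref{eq:one} fails, apply Theorem \ref{thm:inad}. Suppose that it holds. Since $B(D)<s^2<\mu^2$, it follows that $\lambda>0$. As $V_2'$ is bounded, $V_2''$ is integrable, and hence so is $Bf_2$. The second derivative of $f_2$ is $Bf_2$ minus a mass $2V_2'(0+)f_2(0)$ at zero. By Theorem \ref{thm:local}, it remains to verify \eqref{eq:sign}.

By symmetry, take $x>0$. The variable $v\equiv\operatorname{sgn}(y)V_2'(|y|)$ is strictly increasing in $y\neq0$ and equals $s$ at $y=D$. Moreover,
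\[
T(x,y)=\tau(v)\equiv\Lambda(|v|)+2V_1'(x)v\,.
\]
Since $V_1'(x)\geq\lambda>0$, the function $\tau$ is strictly increasing on $[0,\mu)$. It is also convex on $(-\mu,\mu)$. The inequality $B\leq(V_2')^2$ gives $\Lambda(\mu-)\leq\mu^2$, so by \eqref{eq:one},
\[
\lim_{v\downarrow-\mu}\tau(v)\leq\mu^2-2\lambda\mu\leq B(D)+2\lambda s\leq\tau(s)\,.
\]
As $\tau(0)<\tau(s)$, convexity gives $\tau<\tau(s)$ on $(-\mu,0]$. Thus \eqref{eq:sign} holds with $c(x)=\tau(s)$.
\end{proof}

\begin{remark}
If $U_2$ is standard logistic, then $\mu=1$, $s=1-2\alpha$ and $\Lambda(v)=(3v^2-1)/2$. Under Condition \ref{cond}, Moran's test is then split admissible exactly when $\lambda\geq3\alpha/2$.
\end{remark}

\begin{remark}
Let $X_1$ and $X_2$ be the medians of two sub-samples of odd sizes from a standard Laplace location family, the second of size $k=2j+1\geq3$. Then $\lambda=1$ and $\mu=j+1$. With $z=e^{-r}/(2-e^{-r})$,
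\[
V_2'=\mu-jz\ \ ,\ \ B=\mu^2-j(2j+3)z+j(j-1)z^2\,.
\]
Theorem \ref{thm:one} applies, with $\Lambda$ taken constant on $[0,1]$. Condition \eqref{eq:one} becomes
\[
j(j-1)z^2-j(2j+5)z+4(j+1)\geq0\ \ \text{at}\ \ r=D\,.
\]
The left side decreases in $z\in(0,1)$. It is positive at $z=0.38$ for $j\leq4$, and negative at $z=0.37$ for $j\geq5$. For $\alpha=0.05$, the value of $z$ at $r=D$ increases with $j$ and is about $0.372$ for $j=5$. So at the $5\%$ level, Moran's test is admissible among split tests based on the two medians exactly when $k\leq9$.
\end{remark}

\section{Multi-dimensional case}\label{sec:multi}
For $d\geq2$, condition \eqref{eq:sign} is very restrictive, since $T(x,\cdot)$ must be constant on a whole hyperplane. Under Condition \ref{cond}, this means that
\[
B(r)+2DV_1'(\|x\|)\frac{V_2'(r)}{r}
\]
does not depend on $r\geq D$. If $V_1'$ took two values, then both $V_2'(r)/r$ and $B(r)$ would be constant on $[D,\infty)$, which is impossible. So $V_1$ has to be linear, and the radial profile of $f_2$ has to solve an equation of Bessel type. This leads to the following example.

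\begin{theorem}\label{thm:example}
Let $d\geq1$, $\alpha\in(0,1/2)$ and $\kappa>0$. Take $f_2=g_{1+\kappa}$, let $D$ be the corresponding critical value, and take $f_1(x)\propto e^{-\lambda\|x\|}$ with $\lambda=\kappa/D$. Then Moran's test is the unique locally best split test. In particular, it is split admissible.
\end{theorem}

\begin{proof}
Here $f_1\in W^{1,1}$ and $\nabla f_1(x)=-\lambda\hat xf_1(x)$. By Lemma \ref{lem:laplace}, $f_2\in W^{2,1}$ and
\begin{align*}
T(x,y)&=1-\frac{g_\kappa(y)}{g_{1+\kappa}(y)}+\frac{\lambda}{\kappa}\,(\hat x\cdot y)\,\frac{g_\kappa(y)}{g_{1+\kappa}(y)}\\
&=1+\frac{g_\kappa(y)}{D\,g_{1+\kappa}(y)}\left(\hat x\cdot y-D\right).
\end{align*}
Theorem \ref{thm:local} applies with $c(x)=1$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $d\geq2$, $\alpha\in(0,1/2)$ and $\kappa\geq0$.
\begin{enumerate}
\item If $\kappa<(d-1)/2$, then for every pair $(f_1,f_2)$ which satisfies Condition \ref{cond} with $\lambda D=\kappa$, some non-randomized split test is strictly more powerful than Moran's test at every $\theta\neq0$.
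\item If $\kappa\geq(d-1)/2$, then there is a pair which satisfies Condition \ref{cond} with $\lambda D=\kappa$ and for which Moran's test is the unique locally best split test.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $V_2''\geq0$,
\[
B(D)+2\lambda s\leq s^2+\frac{s}{D}\left[2\kappa-(d-1)\right].
\]
Recall that $0\leq s\leq\mu$ and $\mu>0$. If $\kappa<(d-1)/2$, the right side is therefore smaller than $\mu^2$, and Theorem \ref{thm:inad} applies.

If $\kappa\geq(d-1)/2$, take the pair of Theorem \ref{thm:example}. It satisfies Condition \ref{cond}\textbf{(a)} by Lemma \ref{lem:laplace}, and Condition \ref{cond}\textbf{(b)} because $V_1'$ is constant.
\end{proof}

\begin{remark}
The product $\lambda D$ is unchanged by a common rescaling of $X_1$ and $X_2$, so Theorem \ref{thm:example} covers two iid settings.
\begin{enumerate}
\item Let $d\geq2$, and let $X_1$ and $X_2$ be two observations with common error density proportional to $e^{-\|x\|}$. The theorem applies at the level for which $D=(d-1)/2$. This example lies exactly on the threshold.
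\item Let $d$ be odd, and let $X_1$ and $X_2$ be the means of $m=(d+1)/2$ and $k\geq2$ observations with error density $g_1$. Then $f_1(x)\propto e^{-m\|x\|}$, and the theorem applies at the level for which $D=(k-1)/m$. For $d=3$, $m=2$ and $k=3$, this level is $2e^{-3}\approx0.0996$.
\end{enumerate}
\end{remark}

The restriction to split tests can be removed from Theorem \ref{thm:example} if the scale of $X_1$ is not known exactly. By Remark \ref{rem:uniform}, a small uncertainty of this kind does not rescue Moran's test in the Gaussian model.

\begin{corollary}\label{cor:scale}
In the setting of Theorem \ref{thm:example}, let $I\subseteq(0,\infty)$ be an open interval which contains $\kappa/D$. Suppose that $f_1(x)\propto e^{-\lambda\|x\|}$ with $\lambda\in I$ unknown. If a test $\phi'$ has level $\alpha$ for every $\lambda\in I$, and is at least as powerful as $\phi$ for every $\theta\neq0$ and $\lambda\in I$, then $\phi'=\phi$ almost everywhere.
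\end{corollary}

\begin{proof}
Let $\bar\phi(x,y)$ be the average of $\phi'(Ox,Oy)$ over the orthogonal group. Since $\phi$ is invariant, $\bar\phi$ satisfies the same assumptions as $\phi'$. By continuity of the power, its size is exactly $\alpha$ for every $\lambda\in I$.

The conditional size $\int\bar\phi(x,y)f_2(y)\rd y$ is a function $\zeta(\|x\|)$ of the radius alone. Thus
\[
\int_0^\infty\left[\zeta(r)-\alpha\right]r^{d-1}e^{-\lambda r}\rd r=0\ \ ,\ \ \forall\lambda\in I\,.
\]
By uniqueness of the Laplace transform, $\zeta=\alpha$ almost everywhere. So $\bar\phi$ is a split test, and Theorem \ref{thm:example} gives $\bar\phi=\phi$ almost everywhere. Finally, $\phi$ is invariant and takes only the values $0$ and $1$, so the group average of $|\phi'-\phi|$ equals $|\bar\phi-\phi|$.
\end{proof}

When $f_1$ is known exactly and every test is allowed to compete, there is no threshold.

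\begin{theorem}\label{thm:all}
Let $d\geq2$ and assume Condition \ref{cond}. Then some test of size $\alpha$ is strictly more powerful than Moran's test at every $\theta\neq0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:inad} and Corollary \ref{cor:sharp}, it may be assumed that $\mu<\infty$ and $\lambda>0$. Let $\delta\in(0,D/4]$ now be a free parameter in the definition of $C_u$, and set
\[
Q\equiv\{(x,y)\ ;\ \|x\|<\delta\ ,\ y\in C_{\hat x}\}\ \ ,\ \ Z\equiv\{(x,y)\ ;\ D-\delta<\|y\|<D\}\,.
\]
Moran's test rejects on $Q$ and accepts on $Z$. The probability $P_0(Z)$ is of exact order $\delta$, while $P_0(Q)=O(\delta^{d+1})$. So for small $\delta$,
\[
\phi-\one_Q+\frac{P_0(Q)}{P_0(Z)}\one_Z
\]
is a test of size $\alpha$. Write $L_Q\equiv P_\theta(Q)/P_0(Q)$ and $L_Z\equiv P_\theta(Z)/P_0(Z)$. It suffices to find a small $\delta$ such that $L_Q<L_Z$ for all $\theta\neq0$. Below, $c$ and $C$ are positive constants which do not depend on $\delta$ or $\theta$.

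First let $t\leq D/4$. By Taylor's formula, $L_Z\geq1-Ct^2$ and
\[
\frac{P(U_2+\theta\in C_u)}{P(U_2\in C_u)}\leq1+b_\delta\,u\cdot\theta+Ct^2
\]
with $b_\delta$ bounded. Let $N(t)\equiv P(\|U_1+\theta\|<\delta)$. The linear term is odd in $u$, so only $f^-$ contributes to its integral over $x$. By \eqref{eq:odd} with $\epsilon=\delta$,
\[
L_Q\leq\frac{N(t)}{N(0)}+Ct^2\,.
\]
On the sphere $\|x\|=\delta$, the function $f^-$ has the sign of $x\cdot\theta$. Since $V_1'\geq\lambda$, \eqref{eq:norms} shows that $|f^-|\geq c|x\cdot\theta|/(\delta+t)$ there. The divergence theorem now gives
\[
-N'(t)=\int_{\|x\|=\delta}(\hat x\cdot\hat\theta)f^-\,\rd S\geq\frac{c\,\delta^dt}{\delta+t}\,.
\]
As $N(0)\leq C\delta^d$, it follows that $N(t)/N(0)\leq1-ct^2/(\delta+t)$. Hence there is $t_0>0$ such that $L_Q<L_Z$ whenever $\delta,t\in(0,t_0]$.

Next, $V_2$ is Lipschitz, so the ratio $f_2(y-\theta)/f_2(y)$ varies by a bounded factor over $\|y\|\leq2D$. Thus $L_Q\leq Ce^{-V_1(t-D)}L_Z$ for $t>D$. This gives $L_Q<L_Z$ for all $t$ beyond some $t_1$ which does not depend on $\delta$.

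Finally, as $\delta\to0$,
\[
L_Z\to\ell(D,t)\ \ ,\ \ L_Q\to\frac{f_1(\theta)}{f_1(0)}\,\ell(D,t)\leq e^{-\lambda t}\ell(D,t)
\]
uniformly in $t\in[t_0,t_1]$. So every sufficiently small $\delta$ works.
\end{proof}

\section{Discussion}\label{sec:disc}
There are two distinct objections to Moran's test. One is that the data should not be split at all. The other is that, once they are split, the second stage is the wrong test. Under Condition \ref{cond} with $d\geq2$ and known densities, Moran's test is always inadmissible. When $2\lambda D<d-1$, the second objection is already enough to show this. In the Laplace models of Theorem \ref{thm:example} it fails: every better test must exceed the conditional level $\alpha$ for some values of $X_1$, and none remains both valid and better throughout a neighbourhood of the assumed scale.

Several questions are not settled here. For $d\geq2$, the threshold is sharp over the class of models, but it does not classify each individual model. Split admissibility remains undecided for the pairs which violate \eqref{eq:main} and are not rescalings of those in Theorem \ref{thm:example}. For instance, it would be interesting to know whether two observations with error density proportional to $e^{-\|x\|}$ give a split admissible test at only one level below $1/2$.

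Also, the competitors here are functions of $(X_1,X_2)$, as in \cite[Section 5]{J}. When these statistics are not sufficient, a test which uses the individual observations may do better. Finally, the test \eqref{eq:better} was designed to prove dominance, and its gain may be small. How much power a split test can add to Moran's test outside the Gaussian model is left for further research.

\end{document}
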